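# Sharp Batch-Size Thresholds for Training Self-Consistent Equation-Guided Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional survival function can be learned from right-censored data by imputing censored outcomes from the current fit. The SCENE method of Kim, Wang and Lu (2025) squares a weighted mini-batch mean of self-consistency residuals and differentiates only one side of the equation. We determine exactly when this update points toward the truth. For censoring independent of the covariates, it does so for every model if and only if the law of the evaluation times satisfies a Hardy inequality with constant $4\sqrt n/(n+1)$, where $n$ is the batch size. For SCENE's evaluation times, the condition is that the cumulative censoring hazard be at most $16\sqrt n\arctan(n^{-1/2})/(n-1)$. This allows about 97.7% dropout at $n=5$, but only 22.3% at $n=64$. Beyond the threshold, the truth can repel the iterates in a correctly specified model. Evaluating at the minimum of $\lceil (n+1)/(2\sqrt n)\rceil$ observed times removes the restriction. We also obtain a sharp threshold for covariate-dependent censoring, a convergence bound for convex models against an arbitrary adversary, and a global contraction inequality for Efron's self-consistency map.

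## 1 Introduction

Risk prediction from censored time-to-event data requires an estimate of the conditional survival function. Flexible estimators handle censoring in three main ways. The first is to maximize a full or partial likelihood (Katzman et al., 2018). The second is to reweight by an estimated censoring distribution (Graf et al., 1999; Han et al., 2021). The third is to impute censored outcomes from the model being fitted, following the self-consistency principle of Efron (1967); see Zhu and Kosorok (2012), Pearce et al. (2022) and Yanagisawa (2023). The third approach needs neither a density nor a censoring model, but its regression target moves during training.

Convergence of the imputation scheme is understood when the survival function is unrestricted. Mykland and Ren (1996) study it as an EM algorithm, and Strawderman and Baer (2024) describe its Volterra structure. Bačák (2026) proves, without a rate, that Efron's iterates converge to the Kaplan–Meier (KM) estimator. Much less is known once a model is imposed. Pearce et al. (2022) give an EM interpretation and a one-step self-correction property for censored quantile networks. Yanagisawa (2023) proves that imputed scores are proper when the imputation uses the true distribution. Neither result shows that training converges.

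SCENE (Kim, Wang and Lu, 2025) belongs to the third group. Its theory concerns the exact solution of a min-max problem under an assumed curvature condition, and restricts the evaluation times only through their support. Its algorithm makes three further choices. The gradient passes through the left-hand side of the self-consistent equation only, the evaluation times are resampled from the observed times, and the batch size in all experiments is five. A larger batch approximates the population loss better, so one might expect it to be safer.

In this work, we ask for which batch sizes and evaluation times the SCENE update moves toward the truth. Our contributions are the following.

- We give a necessary and sufficient condition for stability, valid for every batch size and every law of the evaluation times.
- We solve this condition in closed form for SCENE. The largest safe dropout probability is asymptotic to $16/n$. A simple change in the sampling of times makes every batch size safe.
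- For covariate-dependent censoring, we show that suitable evaluation times exist below dropout probability $4\sqrt n/(\sqrt n+1)^2$, and need not exist above it.
- We prove global convergence of the stochastic update on convex models, and a sharp global contraction inequality for Efron's map.

The closest conceptual precedent is in reinforcement learning. Temporal-difference learning with linear models converges under on-policy sampling (Tsitsiklis and Van Roy, 1997) and can diverge otherwise (Baird, 1995). Our results show that the observed times play the role of the on-policy distribution for censored data. The threshold in the batch size has a different source, namely that SCENE averages over subjects before squaring.

Section 2 computes the expected update. Section 3 characterizes its stability, and Section 4 gives convergence results. Section 5 contains numerical values and an example, and Section 6 concludes. Proofs are in the appendix.

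## 2 Self-Consistent Equations and the Training Update

### 2.1 Notation and formulation

Let $T>0$ and $C>0$ be survival and censoring times that are independent given covariates $X$. We observe $Z=(\tilde T,\Delta,X)$, where $\tilde T=T\wedge C$ and $\Delta=I(T\le C)$. Write $F_C(\cdot|x)$ for the conditional law of $C$ and $G(t|x)=P(C\ge t\mid X=x)$.

Fix a horizon $\tau$. We call $\{C<\tau\}$ *dropout*; administrative censoring at $\tau$ is allowed. Let $\mathcal S$ be the class of measurable conditional survival functions that are positive on $[0,\tau]$ and equal to one at $0$. Assume that $S^*(t|x)=P(T>t\mid X=x)$ belongs to $\mathcal S$.

The self-consistency residual of $S\in\mathcal S$ is
$$
\ell(t,Z,S)=S(t|X)-I(\tilde T>t)-I(\Delta=0,\tilde T\le t)\frac{S(t|X)}{S(\tilde T|X)}\in[-1,1].
$$
Efron's map is $\Psi S(t|x)=S(t|x)-E\{\ell(t,Z,S)\mid X=x\}$. Given $X=x$ and $C=c$, the two subtracted terms in $\ell$ have total mean $S^*(t\wedge c|x)S(t|x)/S(t\wedge c|x)$. Hence $S-\Psi S=\mathcal R_S(S-S^*)$, where
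$$
\begin{aligned}
\mathcal R_Sh(t|x)&=E\left\{\frac{S(t|x)}{S(t\wedge C|x)}\,h(t\wedge C|x)\,\Big|\,X=x\right\}\\
&=G(t|x)h(t|x)+\int_{[0,t)}\frac{S(t|x)}{S(c|x)}\,h(c|x)\,dF_C(c|x).
\end{aligned}\tag{1}
$$
The operator $\mathcal R_S$ is linear in $h$ and commutes with multiplication by functions of $x$.

### 2.2 The expected update

Let $S_\omega\in\mathcal S$ be a model with a bounded gradient that is continuous in $\omega$, such as the survival function of a smoothed conditional generator. At each step, draw a fresh batch $Z_1,\dots,Z_n$ and independent evaluation times $V_1,\dots,V_m$ from a law $\mu$ on $(0,\tau]$. An adversary chooses a weight function $\phi(x)\in[0,1]$ and seeks to increase the batch loss
$$
\frac1m\sum_{l=1}^m\Big\{\frac1n\sum_{i=1}^n\phi(X_i)\ell(V_l,Z_i,S_\omega)\Big\}^2 .
$$
Algorithm 1 of Kim et al. (2025) holds the imputed outcomes fixed. Absorbing a factor of two into the step size $\epsilon$, it replaces $\omega$ by $\omega-\epsilon\Gamma(\omega,\phi)$, where
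$$
\Gamma(\omega,\phi)=\frac1m\sum_{l=1}^m\Big\{\frac1n\sum_{i=1}^n\phi(X_i)\ell(V_l,Z_i,S_\omega)\Big\}\Big\{\frac1n\sum_{i=1}^n\phi(X_i)\nabla S_\omega(V_l|X_i)\Big\}.
$$

For functions $u,v$ of $x$, define
$$
[u,v]_n=E\{u(X)v(X)\}+(n-1)\,Eu(X)\,Ev(X),\qquad |u|_n^2=[u,u]_n .
$$
For functions of $(t,x)$, these are applied at each fixed $t$. Separating the diagonal terms of the product in $\Gamma$ gives, for every direction $a$,
$$
a^\top E\Gamma(\omega,\phi)=\frac1n\int\big[\mathcal R_{S_\omega}\{\phi(S_\omega-S^*)\},\ \phi\,a^\top\nabla S_\omega\big]_n\,d\mu. \tag{2}
$$
We therefore study
$$
\mathcal D_n(S,h)=\int[\mathcal R_Sh,h]_n\,d\mu ,
$$
and call the update **stable** if $\mathcal D_n(S,h)\ge0$ for all $S\in\mathcal S$ and all bounded measurable $h$.

To interpret this, suppose that $S_{\omega^*}=S^*$. If the model is affine in $\omega$, then
$$
(\omega-\omega^*)^\top E\Gamma(\omega,\phi)=n^{-1}\mathcal D_n\{S_\omega,\phi(S_\omega-S^*)\}.
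$$
Under stability, the expected update never points away from the truth, whatever the adversary does. For a nonlinear model such as a network, the Jacobian $J$ of $E\Gamma(\cdot,\phi)$ at $\omega^*$ satisfies $a^\top Ja=n^{-1}\mathcal D_n(S^*,\phi\,a^\top\nabla S_{\omega^*})$. Stability then excludes growing modes at the truth.

Our negative results exhibit a strong form of failure. A **repelling model** is a correctly specified family $S_\omega=S^*+\omega h\in\mathcal S$, $|\omega|\le r$, with three properties.

- (a) For every $\omega$, the weight $\phi\equiv1$ maximizes the expected batch loss.
- (b) For some $c_0>0$ and every $\omega$, we have $\omega\,E\Gamma(\omega,1)\le-c_0\omega^2$.
- (c) With $\phi\equiv1$, step sizes $1/k$ and projection onto $[-r,r]$, the iterates converge to the truth with probability zero.

## 3 Stability of the Update

We use two assumptions. The second is needed only for the negative statements.

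**Assumption 1 (Independent censoring).** $C$ is independent of $X$, the function $G$ is continuous on $[0,\tau]$, and $G(\tau)>0$. We write $\Lambda=-\log G$.

**Assumption 2 (Two equal groups).** There is a set $A$ with $P(X\in A)=1/2$.

Assumption 2 holds if $X$ has a continuous component or includes an equally allocated treatment.

### 3.1 An exact criterion

Let $\mathcal H(\mu)$ be the smallest constant such that
$$
\int\Big(\int_0^tf\,d\Lambda\Big)^2d\mu(t)\le\mathcal H(\mu)^2\int f^2\,d\mu \tag{3}
$$
for all bounded Borel $f$, with $\mathcal H(\mu)=\infty$ if there is none. This is a weighted Hardy inequality (Muckenhoupt, 1972). Put
$$
\kappa_n=\frac{n+1}{2\sqrt n},\qquad \varrho=\frac{\kappa_n\mathcal H(\mu)}2 .
$$

**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) If $\varrho\le1$, the update is stable. With $c_\varrho=(1-\varrho)/(1+\varrho)$, all $S\in\mathcal S$ and bounded $h$ satisfy*
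$$
\mathcal D_n(S,h)\ge c_\varrho\max\Big\{\int G\,|h|_n^2\,d\mu,\ \int G^{-1}|\mathcal R_Sh|_n^2\,d\mu\Big\}.
$$

*(ii) If $\varrho>1$ and Assumption 2 holds, there is a truth $S^*$, exponential within each of two groups, that admits a repelling model.*

**Remark 1.** Imputation multiplies an error at time $c$ by $S(t|x)/S(c|x)\in[0,1]$ and passes it to time $t$. This multiplication cannot increase the $L_2(P_X)$ norm. It can, however, turn errors that cancel across subjects into an error with nonzero mean, and $|\cdot|_n^2$ counts the squared mean $n$ times. The constant $\kappa_n$ is the largest possible amplification.

**Remark 2.** The support of $\mu$ does not determine stability. If the censoring hazard is constant and $\mu$ is uniform, then $\mathcal H=2\Lambda(\tau)/\pi$ by Wirtinger's inequality. Even $n=1$ then fails when $\Lambda(\tau)>\pi$. If $\mu$ is a finite grid and dropout can occur before its last point, then $\mathcal H=\infty$.

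### 3.2 Evaluation times drawn from the observed times

For $j>0$, let $\mu_j$ be the law on $(0,\tau]$ with $\mu_j([t,\tau])=e^{-j\Lambda(t)}$. Define
$$
L(\kappa,j)=\frac{4\arcsin(j/\kappa)}{\sqrt{\kappa^2-j^2}}\quad(\kappa>j),\qquad L(\kappa,j)=\infty\quad(0<\kappa\le j).
$$

**Proposition 1.** *Let $\Lambda$ be continuous and nondecreasing with $\Lambda(0)=0$.*

*(i) If $W>0$ is independent of $V\sim\mu$, the law of $V\wedge W$ has Hardy constant at most $\mathcal H(\mu)$.*

*(ii) $\mathcal H(\mu_j)\le2/\kappa$ if and only if $\Lambda(\tau)\le L(\kappa,j)$. In particular, $\mathcal H(\mu_j)\le 2/j$.*

Now let each evaluation time be the minimum of $\tau$ and $j$ independent copies of $\tilde T$. SCENE uses $j=1$. The law $\mu$ now depends on the unknown truth.

**Theorem 2.** *Suppose Assumption 1 holds and the evaluation times are drawn in this way.*

*(i) If $\Lambda(\tau)\le L(\kappa_n,j)$, the update is stable for every $S^*$. If the inequality is strict, $\varrho$ is bounded away from one uniformly in $S^*$.*

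*(ii) If $\Lambda(\tau)>L(\kappa_n,j)$ and Assumption 2 holds, some truth $S^*$ admits a repelling model, with the evaluation times generated from that same truth.*

Since $\arcsin(1/\kappa_n)=2\arctan(n^{-1/2})$, SCENE with $n\ge2$ is stable for every truth exactly when
$$
-\log P(C\ge\tau)\ \le\ \frac{16\sqrt n}{n-1}\arctan\frac1{\sqrt n}. \tag{4}
$$
The right-hand side is asymptotic to $16/n$. Thus any positive dropout probability makes sufficiently large batches unsafe. On the other hand, the update is stable at every dropout level exactly when
$$
j\ge\frac{n+1}{2\sqrt n}.
$$
This choice requires no knowledge of the censoring distribution. It includes $n=j=1$.

### 3.3 Covariate-dependent censoring

For $n=1$, Theorem 1(i) applies separately at each $x$. The update is stable if (3) holds with constant $2$ for almost every $\Lambda(\cdot|x)$. For $n\ge2$ there is an obstruction that no choice of times removes. Put
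$$
\gamma_n=\frac2{\kappa_n+1}=\frac{4\sqrt n}{(\sqrt n+1)^2}.
$$

**Theorem 3.** *(i) Suppose that $P(C<\tau\mid X=x)\le\gamma$ and $dF_C(\cdot|x)\le d\nu$ on $[0,\tau)$ for all $x$, where $\nu$ is finite and nonatomic. Let $\mu([t,\tau])=\exp\{-j\nu([0,t))\}$. Then*
$$
\mathcal D_n(S,h)\ge\Big(1-\frac\gamma{\gamma_n}-\frac{2\kappa_n}j\Big)\int|h|_n^2\,d\mu .
$$
*Hence, if $\gamma<\gamma_n$, the update is stable for all large $j$.*

*(ii) Suppose that $\gamma_n<\gamma<1$ and Assumption 2 holds. There is a censoring law satisfying the conditions of (i) such that every $\mu$ with $\mu((\tau/2,\tau])>0$ admits a repelling model.*

## 4 Convergence of Training

### 4.1 Stochastic updates against an arbitrary adversary

Let $\Omega$ be a closed convex subset of a separable Hilbert space, with diameter $D<\infty$. Suppose that
$$
S_\omega(t|x)=s_0(t,x)+\langle\omega,\psi(t,x)\rangle\in\mathcal S\quad(\omega\in\Omega),\qquad\|\psi(t,x)\|\le1 .
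$$
Mixtures of fixed conditional generators are an example, after rescaling. Define
$$
\omega_{k+1}=\Pi_\Omega\{\omega_k-DK^{-1/2}\,\Gamma(\omega_k,\phi_k)\},\qquad \bar\omega=\frac1K\sum_{k=1}^K\omega_k,
$$
and write $\|h\|_G^2=E\int G\,h(t|X)^2\,d\mu$.

**Theorem 4.** *Suppose Assumption 1 holds and $\varrho<1$. Let the weights $\phi_k$ take values in $[b,1]$, $b>0$, and depend arbitrarily on the steps before $k$. From any starting point,*
$$
E\|S_{\bar\omega}-S^*\|_G^2\le\frac n{b^2}\left\{\frac1{c_\varrho^2}\inf_{\omega\in\Omega}\|S_\omega-S^*\|_G^2+\frac{2D}{c_\varrho\sqrt K}\right\}.
$$

The model need not be correctly specified, and the adversary need not converge. No curvature is assumed, because Theorem 1 supplies it.

### 4.2 Efron's iteration with refitting

Other imputation methods refit the model completely after each imputation. For these, the observed-time distribution gives a contraction. Write $\|\cdot\|_\mu$ for the norm of $L_2(\mu\times P_X)$.

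**Theorem 5.** *Let $C$ be independent of $X$, with any law, and put $\gamma=P(C<\tau)$. Let $\mu$ be the law of $W\wedge C\wedge\tau$ for some $W>0$ independent of $C$, for example the law of $\tilde T\wedge\tau$. Then*
$$
\|\Psi S-S^*\|_\mu\le\sqrt\gamma\,\|S-S^*\|_\mu\qquad\text{for all }S\in\mathcal S .
$$
*For $0<\gamma<1$, the constant cannot be improved over this class of laws.*

Let $\gamma<1$, and let $\Pi$ be the least-squares projection onto a closed convex model at distance $d$ from $S^*$. Projections are nonexpansive, so $\|\Pi\Psi S-S^*\|_\mu\le\sqrt\gamma\|S-S^*\|_\mu+d$. The iterates $S_{k+1}=\Pi\Psi S_k$ therefore satisfy
$$
\|S_k-S^*\|_\mu\le\gamma^{k/2}+\frac d{1-\sqrt\gamma}.
$$

Theorem 5 permits ties, so it also applies to a sample without covariates. The empirical law of $(\tilde T,\Delta)$ is generated by independent $T$ and $C$ following the KM estimator $\hat S$ and the reverse KM estimator $\hat G$. Take $\tau$ below the largest observation, and let $\hat\mu$ be the empirical law of $\tilde T\wedge\tau$. From any start in $\mathcal S$, Efron's original iterates satisfy
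$$
\|S_k-\hat S\|_{\hat\mu}\le\{1-\hat G(\tau)\}^{k/2}.
$$
This adds to the convergence theorem of Bačák (2026) a global geometric rate that depends on the sample only through $\hat G(\tau)$.

## 5 A Numerical Example

Table 1 evaluates the formulas of Section 3. No simulation is involved.

**Table 1.** Stability thresholds by batch size.

| $n$ | Largest safe dropout probability, $j=1$ | Smallest $j$ safe at all dropout levels | $\gamma_n$ |
|---|---|---|---|
| 5 | 97.7% | 2 | 85.4% |
| 16 | 64.8% | 3 | 64.0% |
| 32 | 40.0% | 3 | 51.1% |
| 64 | 22.3% | 5 | 39.5% |
| 128 | 11.8% | 6 | 29.8% |
| 256 | 6.1% | 9 | 22.1% |

The truths used to prove sharpness have extreme hazards, but instability also occurs with moderate values. Let $X\in\{0,1\}$ and $C\in\{1,2\}$ be independent and uniform, with $\tau=2$. For $|\omega|\le0.05$, consider the step functions
$$
\begin{aligned}
S_\omega(1|0)&=0.9-\omega,& S_\omega(2|0)&=0.09+0.05\,\omega,\\
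S_\omega(1|1)&=0.9+\omega,& S_\omega(2|1)&=0.81-0.45\,\omega,
\end{aligned}
$$
with truth $\omega=0$. The observed times have masses $0.55$ and $0.45$ at $1$ and $2$. For $h=\partial_\omega S_\omega$, equation (1) gives $\mathcal R_{S^*}h(1|\cdot)=h(1|\cdot)$ and $\mathcal R_{S^*}h(2|\cdot)=-h(2|\cdot)/2$. Therefore
$$
\mathcal D_n(S^*,h)=0.55-0.225\,\{0.1025+0.04(n-1)\}.
$$
With constant weights, the truth attracts the expected update for $n\le59$ and repels it for $n\ge60$.

## 6 Discussion

In SCENE, the batch size changes the direction of the expected update as well as its variance. The diagonal terms that bias the batch loss are also what stabilize training. Resampling the observed times, with batches of five, is safe over a wide range of independent censoring. When a large batch is wanted, one can average $\Gamma$ over many small batches, which leaves its expectation unchanged, or take minima of observed times as in Theorem 2.

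Our analysis of SCENE uses fresh batches and plain gradient steps. It does not cover repeated passes through a sample, adaptive optimizers, or the Monte Carlo error of the generator. Global convergence is proved for convex models, while for nonconvex networks we obtain only the linearized statement of Section 2.2. The negative results are worst-case over models and do not assert that a particular network diverges.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

**Part (i).** Define $\langle u,u'\rangle_*=\int G^{-1}[u,u']_n\,d\mu$, with norm $\|\cdot\|_*$. Put
$$
z=Gh,\qquad y=\mathcal R_Sh-z,\qquad v=z+y/2 .
$$
This change of variables is a loop transformation of the kind used in passivity theory (Desoer and Vidyasagar, 1975). It gives
$$
\mathcal D_n(S,h)=\langle z+y,z\rangle_*=\|v\|_*^2-\tfrac14\|y\|_*^2. \tag{5}
$$

Fix $x$. Since $dF_C=G\,d\Lambda$ on $[0,\tau)$, equation (1) shows that $w=y/S$ equals $\int_0^t(z/S)\,d\Lambda$. Hence $dw=(v/S-w/2)\,d\Lambda$. Multiplying by $e^{\Lambda/2}=G^{-1/2}$ and integrating gives
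$$
\frac{y(t|x)}{\sqrt{G(t)}}=\int_0^t\frac{S(t|x)}{S(c|x)}\,\frac{v(c|x)}{\sqrt{G(c)}}\,d\Lambda(c).
$$
The ratio $S(t|x)/S(c|x)$ lies in $[0,1]$. Minkowski's integral inequality and Lemma 1 therefore yield
$$
\frac{|y(t|\cdot)|_n}{\sqrt{G(t)}}\le\kappa_n\int_0^t\frac{|v(c|\cdot)|_n}{\sqrt{G(c)}}\,d\Lambda(c).
$$
Applying (3) to the bounded function $f=|v|_n/\sqrt G$ gives $\|y\|_*\le2\varrho\|v\|_*$.

By (5), $\mathcal D_n(S,h)\ge(1-\varrho^2)\|v\|_*^2$. Both $Gh=v-y/2$ and $\mathcal R_Sh=v+y/2$ have norm at most $(1+\varrho)\|v\|_*$. This proves (i).

**Part (ii).** For $h$ depending on $x$ only through $1_A(x)$, define
$$
y_h(t|x)=1_{A^c}(x)\int_{[0,t)}h(c|x)\,dF_C(c),\qquad Q(h;\mu)=\int[Gh+y_h,h]_n\,d\mu .
$$

*Step 1: a negative direction.* Since $\varrho>1$, there is a bounded $f$ such that $Y(t)=\int_0^tf\,d\Lambda$ satisfies $\frac14\kappa_n^2\int Y^2d\mu>\int f^2d\mu$. With $\eta=(n-1)/(n+1)$, set
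$$
v=\sqrt G\,f\,(1_{A^c}-\eta1_A),\qquad y=\sqrt G\,Y\,1_{A^c},\qquad h=\frac{v-y/2}G .
$$
On $A^c$ we have $dy=(v-y/2)\,d\Lambda=h\,dF_C$, so $y=y_h$. Direct calculation gives
$$
|1_{A^c}-\eta1_A|_n^2=\frac n{n+1},\qquad|1_{A^c}|_n^2=\frac{n+1}4 .
$$
The algebra in (5) now shows that
$$
Q(h;\mu)=\frac n{n+1}\Big\{\int f^2d\mu-\frac{\kappa_n^2}4\int Y^2d\mu\Big\}<0 .
$$
The form $Q$ is continuous in each of the two components of $h$ in $L_2(\mu+F_C)$ on $(0,\tau]$. Continuously differentiable functions vanishing near zero are dense in that space. We may therefore take both components to be of this type, keeping $Q(h;\mu)<0$.

*Step 2: a truth realizing it.* Let $S_M^*(t|x)=e^{-Mt}$ on $A$ and $e^{-t/M}$ on $A^c$. On $A^c$, the ratios in (1) tend uniformly to one as $M\to\infty$. On $A$, for every $\delta>0$,
$$
\int_{[0,t)}e^{-M(t-c)}dF_C(c)\le P(t-\delta\le C<t)+e^{-M\delta}.
$$
Since $G$ is uniformly continuous, it follows that
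$$
\mathcal R_{S_M^*}h\to Gh+y_h\quad\text{uniformly in }(t,x). \tag{6}
$$
Thus $\mathcal D_n(S_M^*,h)<0$ for large $M$, and Lemma 2 gives a repelling model. ∎

### A.2 Proof of Proposition 1

**Part (i).** Fix $a>0$ and apply (3) to $f1_{[0,a)}$. The left-hand side becomes $E(\int_0^{V\wedge a}f\,d\Lambda)^2$. The integral on the right is at most $Ef(V\wedge a)^2$. Average over $a=W$.

**Part (ii).** Put $\lambda=\Lambda(\tau)$; the case $\lambda=0$ is trivial. The law $\mu_j$ equals $je^{-j\Lambda}d\Lambda$ on $(0,\tau)$ and has an atom $e^{-j\lambda}$ at $\tau$. The value $f(\tau)$ does not affect the left-hand side of (3), so we may take it to be zero.

Substitute $s=\Lambda(t)$ and write $\int_0^tf\,d\Lambda=e^{js/2}u(s)$. As $f$ varies, $u$ ranges over the Lipschitz functions on $[0,\lambda]$ with $u(0)=0$. The left and right integrals in (3) become
$$
j\int_0^\lambda u^2\,ds+u(\lambda)^2\qquad\text{and}\qquad j\int_0^\lambda(u'+ju/2)^2\,ds .
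$$
Hence $\mathcal H(\mu_j)\le2/\kappa$ if and only if, for all such $u$,
$$
I(u)=\int_0^\lambda\Big\{(u')^2-\frac{\kappa^2-j^2}4u^2\Big\}ds+\Big(\frac j2-\frac{\kappa^2}{4j}\Big)u(\lambda)^2\ge0 .
$$
If $\kappa\le j$, every term is nonnegative.

If $\kappa>j$, put $\theta=\arcsin(j/\kappa)$ and $\beta=\sqrt{\kappa^2-j^2}/2$. Then $L(\kappa,j)=2\theta/\beta$ and $j/2-\kappa^2/(4j)=-\beta\cot2\theta$. For $\beta\lambda<\pi$, integration by parts gives
$$
I(u)=\int_0^\lambda\{u'-\beta\cot(\beta s)u\}^2ds+\beta\{\cot(\beta\lambda)-\cot2\theta\}u(\lambda)^2 .
$$
This is nonnegative when $\beta\lambda\le2\theta$. It is negative at $u(s)=\sin\beta s$ when $2\theta<\beta\lambda<\pi$.

Finally, if $\beta\lambda\ge\pi$, choose $a<\tau$ with $2\theta<\beta\Lambda(a)<\pi$. The inequality fails for the law of $V\wedge a$, so by (i) it fails for $\mu_j$. ∎

### A.3 Proof of Theorem 2

**Part (i).** Under Assumption 1, $T$ and $C$ are marginally independent. The evaluation time is therefore $W\wedge V_0$, where $W=T_1\wedge\dots\wedge T_j$ is independent of $V_0=C_1\wedge\dots\wedge C_j\wedge\tau\sim\mu_j$. Proposition 1 gives $\mathcal H(\mu)\le\mathcal H(\mu_j)\le2/\kappa_n$, and Theorem 1(i) applies.

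The function $L(\cdot,j)$ is continuous with values in $(0,\infty]$. If $\Lambda(\tau)<L(\kappa_n,j)$, then $\Lambda(\tau)\le L(\kappa,j)$ for some $\kappa>\kappa_n$. Hence $\varrho\le\kappa_n/\kappa<1$ for every $S^*$.

**Part (ii).** Proposition 1 gives $\kappa_n\mathcal H(\mu_j)>2$. Step 1 of Section A.1 then supplies a continuously differentiable $h$, vanishing near zero, with $Q(h;\mu_j)<0$.

Take the truth $S_M^*$ of Step 2, and let $\mu^{(M)}$ be the resulting law of the evaluation times. As $M\to\infty$, survival times tend in probability to zero on $A$ and to infinity on $A^c$. Thus $\mu^{(M)}$ converges weakly to $(1-2^{-j})\delta_0+2^{-j}\mu_j$. The function $[Gh+y_h,h]_n$ is continuous on $[0,\tau]$ and vanishes at zero. By (6),
$$
\int[\mathcal R_{S_M^*}h,h]_n\,d\mu^{(M)}\to2^{-j}Q(h;\mu_j)<0 .
$$
Apply Lemma 2 for a large $M$. ∎

### A.4 Proof of Theorem 3

**Part (i).** At each $t$, write $G(t|x)=1-\gamma/2+(\gamma/2)\sigma(x)$ with $|\sigma|\le1$. Lemma 1 gives
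$$
[Gh,h]_n\ge\{1-\gamma(1+\kappa_n)/2\}\,|h|_n^2=(1-\gamma/\gamma_n)\,|h|_n^2 .
$$
The remainder $y=\mathcal R_Sh-Gh$ is the $\nu$-integral of $h(c|x)$ times
$$
\frac{S(t|x)}{S(c|x)}\,\frac{dF_C(\cdot|x)}{d\nu}(c)\in[0,1].
$$
Minkowski's inequality and Lemma 1 give $|y(t|\cdot)|_n\le\kappa_n\int_0^t|h|_n\,d\nu$. Apply Proposition 1(ii) with $\nu([0,t))$ in place of $\Lambda(t)$. Together with the Cauchy–Schwarz inequality, it gives
$$
\Big|\int[y,h]_n\,d\mu\Big|\le\frac{2\kappa_n}j\int|h|_n^2\,d\mu .
$$
Combining the two bounds proves (i).

**Part (ii).** On $A^c$, let $C=\tau$. On $A$, let $C$ be uniform on $(0,\tau/2)$ with probability $\gamma$, and equal to $\tau$ otherwise. Put $g=1-\gamma$ and
$$
h(t|x)=(t-\tau/2)_+^2\,\{1_A(x)-\sqrt g\,1_{A^c}(x)\}.
$$
Since $h$ vanishes wherever dropout occurs, $\mathcal R_Sh=Gh$ for every $S$. Moreover,
$$
[Gh,h]_n=\tfrac14(t-\tau/2)_+^4\,\sqrt g\,\{(1+\sqrt g)^2-n(1-\sqrt g)^2\}.
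$$
The last factor is negative exactly when $\sqrt g<(\sqrt n-1)/(\sqrt n+1)$, that is, when $\gamma>\gamma_n$. Apply Lemma 2 with any exponential truth. ∎

### A.5 Proof of Theorem 4

Fix $\omega\in\Omega$ and write $\Gamma_k=\Gamma(\omega_k,\phi_k)$, so that $\|\Gamma_k\|\le1$. We use the usual projected-gradient argument (Zinkevich, 2003). With $\epsilon=D/\sqrt K$,
$$
\|\omega_{k+1}-\omega\|^2\le\|\omega_k-\omega\|^2-2\epsilon\langle\Gamma_k,\omega_k-\omega\rangle+\epsilon^2 .
$$
Summing over $k$ gives
$$
\frac1K\sum_{k=1}^K\langle\Gamma_k,\omega_k-\omega\rangle\le\frac D{\sqrt K}. \tag{7}
$$

Put $u=\phi_k(S_{\omega_k}-S^*)$, $u^\circ=\phi_k(S_\omega-S^*)$ and $R=\mathcal R_{S_{\omega_k}}u$. By (2), the conditional mean of the $k$th summand is $n^{-1}\int[R,u-u^\circ]_n\,d\mu$. Young's inequality and Theorem 1(i) give
$$
\begin{aligned}
\int[R,u^\circ]_n\,d\mu&\le\frac{c_\varrho}2\int G^{-1}|R|_n^2\,d\mu+\frac1{2c_\varrho}\int G|u^\circ|_n^2\,d\mu\\
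&\le\frac12\mathcal D_n(S_{\omega_k},u)+\frac n{2c_\varrho}\|S_\omega-S^*\|_G^2 .
\end{aligned}
$$
Theorem 1(i) also gives $\mathcal D_n(S_{\omega_k},u)\ge c_\varrho b^2\|S_{\omega_k}-S^*\|_G^2$. The conditional mean is therefore at least
$$
\frac{c_\varrho b^2}{2n}\|S_{\omega_k}-S^*\|_G^2-\frac1{2c_\varrho}\|S_\omega-S^*\|_G^2 .
$$
Take expectations in (7), use convexity of the squared norm, and take the infimum over $\omega$. ∎

### A.6 Proof of Theorem 5

Put $h=S-S^*$, so that $\Psi S-S^*=h-\mathcal R_Sh$. Fix $x$, and condition on $W\wedge\tau=a$. With $p=P(C<a)\le\gamma$, it suffices to prove
$$
E\{(h-\mathcal R_Sh)(C\wedge a)\}^2\le p\,E\{h(C\wedge a)\}^2. \tag{8}
$$
If $p=0$, the left-hand side vanishes, so assume $p>0$.

Let $q$ be the quantile function of $C\wedge a$. Regard $h$, $S$ and $\mathcal R_Sh$ as functions of $u\in(0,1)$ by composing them with $q$. Put $w(u)=\int_0^uh/S$ and $y=Sw$. If $\xi$ is uniform on $(0,1)$, then $q(u)\wedge C$ has the law of $q(u\wedge\xi)$. Hence (1) gives
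$$
h-\mathcal R_Sh=uh-y .
$$
For $u>p$ we have $q(u)=a$. There $h$ and $S$ take constant values $h_a$ and $S_a$, and $uh-y=ph_a-y_a$, where $y_a=S_aw(p)$.

For almost every $u<p$, the inequality $u^2\le p$ gives
$$
h^2-\frac{(uh-y)^2}p\ge h^2-\Big(h-\frac yu\Big)^2=S^2\Big(\frac{w^2}u\Big)'.
$$
The last equality is a weighted form of the classical identity for the averaging operator (Brown et al., 1965; Efron and Johnstone, 1990). The function $w^2/u$ is Lipschitz, nonnegative and zero at the origin. The function $S^2$ is nonincreasing and at least $S_a^2$. Integration by parts therefore gives
$$
\int_0^p\Big\{h^2-\frac{(uh-y)^2}p\Big\}du\ge\frac{y_a^2}p .
$$
The interval $(p,1)$ contributes
$$
(1-p)\Big\{h_a^2-\frac{(ph_a-y_a)^2}p\Big\}=\{(1-p)h_a+y_a\}^2-\frac{y_a^2}p .
$$
The sum of the two contributions is nonnegative, which proves (8).

For sharpness, take $W=\tau$. Let $C=\tau/2$ with probability $\gamma$ and $C=\tau$ otherwise. Let $S^*(\tau/2)=1/2$ and $S^*(\tau)=1/2-\delta$. Choose $h(\tau/2)=\omega$ and $h(\tau)=-\omega\gamma/(1-\gamma)$, which is admissible for small $\omega$. Then $\|h\|_\mu^2=\omega^2\gamma/(1-\gamma)$. As $\omega\to0$ and then $\delta\to0$, equation (1) gives $\omega^{-2}\|\Psi S-S^*\|_\mu^2\to\gamma^2/(1-\gamma)$. The ratio of the squared norms tends to $\gamma$. ∎

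## Appendix B. Supporting Lemmas

The first lemma is a form of Wielandt's inequality (Horn and Johnson, 2013, Section 7.4).

**Lemma 1.** *Let $v\in L_2(P_X)$, and let $\rho$ and $\sigma$ be measurable functions of $x$ with $0\le\rho\le1$ and $|\sigma|\le1$. Then*
$$
|\rho v|_n\le\kappa_n|v|_n,\qquad|[\sigma v,v]_n|\le\kappa_n|v|_n^2 .
$$

*Proof.* Every $[0,1]$-valued function is an average of indicators. It suffices to take $\rho=1_B$ and $\sigma=2\cdot1_B-1$, with $p=P(X\in B)\in(0,1)$. Put $v_1=v1_B$ and $v_2=v-v_1$. Then $[v_1,v_2]_n=(n-1)Ev_1\,Ev_2$, and the Cauchy–Schwarz inequality gives
$$
|v_1|_n^2\ge\Big(\frac1p+n-1\Big)(Ev_1)^2,\qquad|v_2|_n^2\ge\Big(\frac1{1-p}+n-1\Big)(Ev_2)^2 .
$$
The product of the two coefficients is $n/\{p(1-p)\}+(n-1)^2\ge(n+1)^2$. With $\eta=(n-1)/(n+1)$, it follows that
$$
|v|_n^2\ge|v_1|_n^2+|v_2|_n^2-2\eta|v_1|_n|v_2|_n .
$$
By the arithmetic–geometric mean inequality, the right-hand side is at least $(1-\eta^2)|v_1|_n^2$, and also at least $\sqrt{1-\eta^2}\,\big||v_1|_n^2-|v_2|_n^2\big|$. Finally, $1-\eta^2=\kappa_n^{-2}$ and $[\sigma v,v]_n=|v_1|_n^2-|v_2|_n^2$. ∎

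**Lemma 2.** *Suppose Assumption 2 holds and $G(\tau|x)$ is bounded away from zero. Let $S^*$ and $h$ depend on $x$ only through $1_A(x)$. Assume that $S^*(\cdot|x)$ is exponential, and that $h(\cdot|x)$ is continuously differentiable with $h(0|x)=0$. If $\mathcal D_n(S^*,h)<0$, then $S^*+\omega h$, $|\omega|\le r$, is a repelling model for small $r$.*

*Proof.* Both $S^*$ and $-\partial_tS^*$ are bounded away from zero on $[0,\tau]$. Hence $S_\omega\in\mathcal S$ for small $|\omega|$.

(a) Put $R=\mathcal R_{S_\omega}(\omega h)$, so that $|R|\le|\omega|\|h\|_\infty$. The expected batch loss, multiplied by $n$, is
$$
\int\big[E(\phi^2\ell^2)+(n-1)\{E(\phi R)\}^2\big]\,d\mu .
$$
On the event $\{T\le t,\ C\ge\tau\}$ we have $\ell=S_\omega(t|X)$. Thus $E(\ell^2\mid X=x)>0$ for $t>0$, and $\int E(\ell^2\mid X=x)\,d\mu\ge s$ for some $s>0$, uniformly in $x$ and small $\omega$. Replacing $\phi$ by $1$ increases the displayed quantity by at least
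$$
\{s-2(n-1)\omega^2\|h\|_\infty^2\}\,E(1-\phi),
$$
which is nonnegative for small $r$.

(b) By (2), $E\Gamma(\omega,1)=n^{-1}\omega\,\mathcal D_n(S_\omega,h)$. The last factor is smooth in $\omega$ and negative at zero.

(c) We use Theorem 1 of Pemantle (1990) in one dimension. It concerns a recursion $\omega_{k+1}=\omega_k+k^{-1}\{F(\omega_k)+\xi_k\}$, where $F$ is $C^2$, $F(0)=0$, $F'(0)>0$, and the $\xi_k$ are bounded martingale differences. It states that $P(\omega_k\to0)=0$ if the positive and negative parts of $\xi_k$ have conditional means bounded away from zero while $\omega_k$ is near zero.

Here $F=-E\Gamma(\cdot,1)$ meets these conditions by (b), and the projection is eventually inactive on $\{\omega_k\to0\}$. It remains to check the noise. The variable $\Gamma(\omega,1)$ is bounded and is continuous in $\omega$ uniformly over the data. It therefore suffices to show that the mean-zero variable $\Gamma(0,1)$ is not almost surely zero.

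Let $\bar\ell$ and $\bar h$ be the batch means of $\ell$ and $h$ at time $V_1$. The evaluation times are independent and identically distributed, so $E\Gamma(0,1)^2\ge m^{-1}E(\bar\ell^{\,2}\bar h^2)$. Given $V_1$ and the covariates, $\bar\ell$ has positive variance, by the calculation in (a). Since $\mathcal D_n(S^*,h)\ne0$, the function $h$ is not $\mu$-null in at least one group. All $n$ subjects fall in that group with positive probability, so $P(\bar h\ne0)>0$. Hence $E\Gamma(0,1)^2>0$. ∎
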